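# Fast Payoff-Based Learning in Singleton Congestion Games with Irrational Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ anonymous agents who repeatedly choose one of $m$ congested resources. Each has its own unknown payoff functions and observes only its own noise-free payoff. An unknown number $k<N/5$ of the agents behave arbitrarily. We assume a common starting round, a known polynomial upper bound on $N$, and one designated resource whose payoff is strictly decreasing in its load. For any exploration parameter $B$, we give a procedure that stops after $O(\mathrm{poly}(m)\,B\log^3N)$ rounds. With high probability, every regular agent then plays a best reply, up to an error of $45k$ in the loads and with loads below $N/B$ rounded up. If $k=0$ and every equilibrium has at least $N/B$ users on each resource, the outcome is an exact pure Nash equilibrium. No potential function or Lipschitz condition is needed. Lower bounds show that the load error is optimal up to an absolute constant and that, for fixed $m$, the number of rounds is optimal up to logarithmic factors.

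**Keywords:** Multiagent systems · Payoff-based learning · Congestion games · Nash equilibrium · Byzantine agents

## 1 Introduction

Users of a shared network must often choose a resource with no information except the service they have received. A learning procedure for such a system should remain fast when the population is large. It should also tolerate users who do not follow it.

Nguyen, White and Nguyen [1] proposed a regret-based procedure for agents with this information and tested it on the Tragedy of the Commons. Their simulations suggest that learning can be nearly insensitive to the number of agents. Among the questions they leave open are the rate of convergence and the effect of irrational agents. This paper asks how well any payoff-based procedure can do on both counts. We work in congestion games with player-specific payoffs [4], which contain their example.

The two requirements pull against each other. Moving agents one at a time needs a number of rounds that is at least linear in the population. Signalling protocols can be faster, but one irrational agent can corrupt a signal sent by one regular agent. Moreover, payoffs need not be smooth, so an error of one user in a load can change the preferred resource of most of the population.

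The contributions are as follows.

1. *A fast procedure that tolerates irrational agents.* Under the assumptions of Sect. 2.1, the agents reach equilibrium up to a load error of $O(k)$, with loads below $N/B$ rounded up, in $O(\mathrm{poly}(m)\,B\log^3N)$ rounds (Theorem 1). The procedure does not know $k$, and the constant in the error is independent of $m$, $N$ and the payoffs. The outcome is exact when $k=0$ and all equilibrium loads are at least $N/B$ (Theorem 2).
2. *Lower bounds.* A load error of order $k$, a time linear in $B$ and a time logarithmic in $N$ are each unavoidable. This holds in two-resource commons games, even for a central controller (Theorem 3).

## 2 Background

This section fixes the model and reviews earlier procedures.

### 2.1 Game Model

In every round, each of $N$ agents picks one of $m\ge2$ resources. The *load* of a resource is the number of agents who pick it. Let $H$ be the set of *regular* agents, who follow the procedure, and let $n=|H|=N-k$. Agent $a\in H$ receives $u_{a,r}(j)$ on resource $r$ when its load is $j$. We assume the following throughout.

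- **(A1)** Each $u_{a,r}$ is non-increasing on $\{1,\dots,N\}$, and each $u_{a,1}$ is strictly decreasing there.
- **(A2)** A regular agent observes its own payoff exactly and observes nothing else. The regular agents start together, number the resources in the same way, and know $m$ and a bound $\bar N\ge N$. They have no identifiers or shared randomness. They do not know $N$, $k$ or any payoff function.
- **(A3)** The remaining $k<N/5$ agents are *irrational*. Their identities are fixed in advance. They may collude and act arbitrarily, knowing the game and all random draws.

We extend $u_{a,r}$ to all integers by its values at $1$ and $N$.

### 2.2 Equilibrium States

Consider a profile of the regular agents, with $n_r$ of them on resource $r$. For integers $d\ge0$ and $\kappa\ge1$, we call it a **$(d,\kappa)$-equilibrium** if every regular agent $a$, with resource $r$, satisfies

$$u_{a,r}(n_r-d)\ \ge\ u_{a,s}\big(\max\{n_s+1,\kappa\}+d\big)\qquad\text{for all }s\ne r. \tag{1}$$

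The parameter $d$ is an error measured in users. The parameter $\kappa$ affects only deviations to resources with fewer than $\kappa-1$ regular users.

When $k=0$, a $(0,1)$-equilibrium is a pure Nash equilibrium. Such an equilibrium always exists, although the game may have no potential and best replies may cycle [4,5].

### 2.3 Earlier Learning Procedures

The regret-based procedures of Hart and Mas-Colell [2,3] lead the empirical distribution of play to the set of correlated equilibria. Payoff-based dynamics for weakly acyclic games [6] reach pure equilibria, with asymptotic guarantees. For congestion games with common cost functions, bandit algorithms reach approximate Nash equilibria in time polynomial in $N$ [7,8].

Better dependence on $N$ is known under additional structure. Kash, Friedman and Halpern [9] learn approximate equilibria of large anonymous games, assuming Lipschitz payoffs and convergent best-reply dynamics. Berenbrink et al. [10] balance identical resources very quickly when agents can inspect loads. Fearnley et al. [11] find exact equilibria on parallel links with common costs, using a central querier and a number of queries logarithmic in $N$. Malicious users have been studied at the level of equilibria [12].

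To our knowledge, no earlier procedure combines payoff-only information, arbitrary player-specific payoffs, polylogarithmic time and tolerance of arbitrary behaviour.

## 3 Algorithm

We first describe the procedure, then discuss its design and prove its guarantees.

### 3.1 Learning with Irrational Agents

The parameters are a power of two $B$ and a number $\delta\in(0,1)$. Put

$$L=\lceil\log_2(\bar N^2/\delta)\rceil+1,\qquad \Lambda=2^L,\qquad M=\Lambda^2,\qquad Q=12m^2,\qquad P=8QL.$$

Each regular agent draws a uniform *label* $\xi_a\in\{1,\dots,\Lambda-1\}$ and joins a uniformly random *team* $\mathcal T_1,\mathcal T_2$ or $\mathcal T_3$. No further randomness is used.

A *set* will mean a subset of $H$ for which each agent knows whether it is a member. We write $X_{\le\tau}$ for the members of $X$ with label at most $\tau$.

**Comparisons.** A *comparator with error $h$* takes two sets and gives all regular agents the same answer, either $X\preceq X'$ or $X\succ X'$, such that

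$$X\preceq X'\ \Rightarrow\ |X|\le|X'|+h,\qquad X\succ X'\ \Rightarrow\ |X|\ge|X'|+1-h. \tag{2}$$

Different calls may give inconsistent answers. A comparator supports the following operations.

$\mathrm{Fit}(X,E,W)$, for disjoint $X$ and $E$, returns a subset of $E$.

- If $X\cup E\preceq W$, it returns $E$ (outcome *under*).
- Otherwise, if $X\succ W$, it returns $\emptyset$ (outcome *over*).
- Otherwise, it bisects $\{0,\dots,\Lambda\}$ to find $\tau$ with answers $X\cup E_{\le\tau}\preceq W$ and $X\cup E_{\le\tau+1}\succ W$. It returns $E_{\le\tau}$ (outcome *matched*).

Bisection only needs opposite answers at the two ends of the current interval. It therefore takes $L$ comparisons even when the answers are inconsistent.

$\mathrm{Min}$ compares every pair in a list of sets once, and returns a set that was reported smaller most often. $\mathrm{Max}$ is defined symmetrically.

**Comparing through payoffs.** Suppose first that $X$ and $X'$ both avoid a team $\mathcal T$. The *restricted comparator* uses four rounds. Regular agents who are not told to use resource 1 use resource 2.

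1. The agents of $\mathcal T\cup X$ use resource 1.
2. The agents of $\mathcal T\cup X'$ use resource 1. Members of $\mathcal T$ take the answer to be $\preceq$ exactly when their first payoff is at least their second.
3. The agents of $H\setminus\mathcal T$ use resource 1, joined by $\mathcal T$ if the answer is $\preceq$.
4. The agents of $H\setminus\mathcal T$ use resource 1, joined by $\mathcal T$ if the answer is $\succ$. Members of $H\setminus\mathcal T$ take the answer to be $\preceq$ exactly when their third payoff is below their fourth.

The *full comparator* handles arbitrary $X,X'$ by shrinking working copies of them. To *cancel outside $\mathcal T$*, compare $X\setminus\mathcal T$ with $X'\setminus\mathcal T$. Call the part reported smaller $D$ and the other part $D'$. Delete $D$ from its set, and delete $\mathrm{Fit}(\emptyset,D',D)$ from the other set. These steps use the restricted comparator.

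Cancel outside $\mathcal T_3$ and then outside $\mathcal T_1$. The first cancellation confines one of the two sets to $\mathcal T_3$, and the second confines one of them to $\mathcal T_1$.

- If different sets were confined, both now avoid $\mathcal T_2$. Return the answer of the restricted comparator.
- If $X$ was confined twice, it is empty. Answer $\preceq$.
- If $X'$ was confined twice, it is empty. Compare each of $X\setminus\mathcal T_3$ and $X\cap\mathcal T_3$ with $\emptyset$ by the restricted comparator. Answer $\succ$ exactly when at least one answer is $\succ$.

All comparisons below use the full comparator.

**Exploration.** The agents form $B$ *groups* by halving $H$ recursively $\log_2B$ times. To halve $G$, they bisect on the comparison of $G_{\le\tau}$ with $G\setminus G_{\le\tau}$, taking the answer to be $\preceq$ at $0$ and $\succ$ at $\Lambda$. They split at the resulting $\tau$, which has answer $\preceq$ while $\tau+1$ has answer $\succ$.

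To *probe* resource $r$ at level $x\in\{0,\dots,\Lambda\}$, they treat each group $G$ in turn. The set

$$G\cup\mathrm{Fit}(G,\,H\setminus G,\,H_{\le x})$$

uses $r$ for one round, while the other regular agents stay off $r$. Each $a\in G$ stores its payoff as $w_{a,r}(x)$, after clipping it to the interval $[w_{a,r}(x^+),w_{a,r}(x^-)]$. Here $x^-<x<x^+$ are the nearest levels already probed on $r$. A missing level imposes no constraint.

Each pair $(r,x)$ is probed at most once. The stored values are thus permanent and non-increasing in $x$.

**Cutoffs.** A *cutoff* is an integer $p=\Lambda x+j\in\{0,\dots,M\}$ with $0\le j<\Lambda$. Its capacity set, capacity and value to agent $a$ are

$$C(p)=H_{\le x},\qquad c(p)=|C(p)|,\qquad v_{a,r}(p)=w_{a,r}\big(x+\mathbb 1_{\{\xi_a\le j\}}\big). \tag{3}$$

An agent ranks offers $(r,p)$ by their values and breaks ties by a fixed order of the resources. Its *favourite* at a vector $(p_1,\dots,p_m)$ is the resource $r$ with the best offer $(r,p_r)$.

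**Settling on a grid.** The routine *Settle* receives, for each resource, a partition of $\{1,\dots,M\}$ into intervals, called *cells*. It first makes the probes needed to evaluate (3) at $0$ and at the right end of every cell. It then maintains three objects for each resource $r$:

- a current cell $(\alpha_r,\beta_r]$, initially the first;
- the set $X_r$ of agents provisionally assigned to $r$, initially those whose favourite at $\beta=(\beta_1,\dots,\beta_m)$ is $r$;
- a list of destinations, initially all $s\ne r$.

For $s\neq r$, let $E_{rs}$ be the set of agents in $X_r$ whose favourite at $\beta$ is $s$. A *walk* performs the following steps at its current resource $r$.

1. If $\beta_r=M$ or $X_r\preceq C(\beta_r)$, the walk ends *quietly*.
2. Otherwise, if the list of $r$ is empty, advance $r$ to its next cell, restore all lists, and end the walk.
3. Otherwise let $s$ be first on the list. Compute $\mathrm{Fit}(X_r\setminus E_{rs},E_{rs},C(\beta_r))$, reusing the answer of step 1 so that the outcome is over or matched. Keep the returned set at $r$ and move the rest of $E_{rs}$ to $s$. If the outcome is over, cross $s$ off the list of $r$ and end the walk.
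4. If the outcome is matched and this walk has not visited $s$, continue at $s$.
5. Otherwise the walk has closed a cycle. Apply Min to the current sets $E_{r's'}$ on the arcs $(r',s')$ of the cycle, and call the result $W$. Select all of $W$, and select $\mathrm{Fit}(\emptyset,E_{r's'},W)$ on every other arc. Move all selected agents along their arcs. Cross the destination of $W$ off the list of its origin, and end the walk.

A *pass* starts walks at $1,\dots,m$ in turn. As soon as a walk ends other than quietly, a new pass begins. Settle stops when a pass completes $m$ quiet walks.

**Main procedure.** After forming the groups, give each point of $\{1,\dots,M\}$ weight one, separately for each resource. Then repeat the following *phase* $P$ times.

1. For each resource, form cells greedily from the left. Each cell is the longest interval carrying at most a fraction $1/(2Q)$ of that resource's total weight. If the next point alone exceeds this fraction, it forms a cell by itself.
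2. Run Settle. Each agent remembers its assignment.
3. For each resource whose final cell has more than one point, double the weights in that cell.

The *width set* of $r$ in a phase is $C(\beta_r)\setminus C(\alpha_r+1)$, taken at the final cell. Its size is the *width* of $r$. Apply Max to the $m$ width sets of each phase, and then apply Min to the $P$ results. This selects one phase. Every regular agent plays its assignment from that phase forever.

### 3.2 Discussion

We explain the main design choices and their origins.

(a) Communication through congestion is familiar from multi-player bandits [13]. Here a whole team listens, and all its members obtain the same bit, even if irrational agents have influenced it. The team then repeats the bit with a signal larger than $k$. Irrational agents can therefore distort close comparisons, but cannot create disagreement.

(b) Cutoffs come from the theory of matching markets [14]. Settle is a form of deferred acceptance, with the bulk moves along cycles used for stable allocations [15]. Min is the tournament rule for imprecise comparisons [16]. The additional point is that Settle rotates a cycle only after every resource on it has just been measured. This prevents errors from accumulating.

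(c) The map that adds excess demand to a cutoff vector is non-expansive in $\ell_1$. Fixed points of such maps can be approximated with few queries [17] and, by recent results, in polynomial time [18,19]. Fan and Kim [20] solve the related ARRIVAL problem by refining a coarse model at selected places. Fast convergence with a trusted coordinator and exact counts is therefore to be expected. Those algorithms assume evaluation access to one fixed map, whereas our loads and counts carry adversarial errors of unknown size.

(d) The doubling of weights is Clarkson's method [21]. To use it here, we show that, whatever $k$ is, there are $O(m^2)$ points such that every unsuccessful phase doubles the weight of one of them.

### 3.3 Convergence Analysis

**Theorem 1.** *Assume (A1)–(A3). With probability at least $1-\delta-3e^{-N/90}$, the following holds for every behaviour of the irrational agents. All regular agents finish in the same round*

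$$T=O\big(m^5(m^4+B)L^3\big),$$

*and every regular agent $a$, with final resource $r$, satisfies*

$$u_{a,r}(n_r-28k)\ \ge\ u_{a,s}\big(\max\{n_s+1,\lceil N/B\rceil\}+45k\big)\qquad\text{for all }s\ne r. \tag{4}$$

*In particular, the final profile is a $(45k,\lceil N/B\rceil)$-equilibrium. Each agent performs $\mathrm{poly}(m,B,L)$ bit operations and comparisons of payoffs.*

The proof has three parts. Lemmas 1–3 bound the errors of the basic operations. Lemma 4 shows that Settle solves the problem on a grid with error $O(k)$. Lemmas 5 and 6 show that some phase ends in narrow cells.

Let $\mathcal E$ be the event that the labels are distinct and every team has more than $k$ members. Two labels coincide with probability at most $N^2/(2(\Lambda-1))\le\delta$. We have $n/4>N/5>k$, and by Hoeffding's inequality a given team has fewer than $n/4$ members with probability at most $e^{-n/72}\le e^{-N/90}$. Thus $\mathcal E$ has the stated probability.

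From now on we fix one run on $\mathcal E$, and all arguments are deterministic. Write $y(x)=|H_{\le x}|$. Since labels are distinct, $y$ and $c$ increase from $0$ to $n$ in steps of at most one.

**Lemma 1.** *Use a comparator with error $h$, and let $E'=\mathrm{Fit}(X,E,W)$. Then $|X\cup E'|$ is within $h$ of the point of $[\,|X|,|X\cup E|\,]$ nearest to $|W|$. If the outcome is matched, it is within $h$ of $|W|$. The sets returned by Min and Max have sizes within $2h$ of the smallest and largest size, respectively.*

*Proof.* In the matched case, (2) gives $|X\cup E'|\le|W|+h$ and $|X\cup E'|+1\ge|W|+1-h$. In the under case $|X\cup E|\le|W|+h$, and in the over case $|X|\ge|W|-h$. These inequalities give the claims about Fit.

For Min, direct each pair from the set reported smaller to the other set. Along an arc, the size drops by at most $h$. A vertex of largest out-degree reaches every other vertex in at most two steps, because a vertex not so reached would have larger out-degree. This proves the bound for Min, and Max is symmetric. ∎

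**Lemma 2.** *The full comparator has error $4k$ and takes $O(L)$ rounds.*

*Proof.* In the restricted comparator, the first two loads on resource 1 are $|\mathcal T|+|X|+b$ and $|\mathcal T|+|X'|+b'$, with $b,b'\in[0,k]$. By strict monotonicity, every member of $\mathcal T$ answers $\preceq$ exactly when $|X|+b\le|X'|+b'$. This gives (2) with error $k$. Since $|\mathcal T|>k$, the one of the last two rounds in which $\mathcal T$ is present has the strictly larger load. All other regular agents therefore obtain the same answer.

In a cancellation, the first comparison gives $|D|\le|D'|+k$. The set returned by $\mathrm{Fit}(\emptyset,D',D)$ has size within $k$ of $|D|$. Indeed, the outcome under gives $|D'|\le|D|+k$, the outcome over gives $|D|\le k$, and the matched case is in Lemma 1. Hence the two cancellations change $|X|-|X'|$ by at most $2k$ in total.

In each of the three final cases, the answer satisfies (2) for the reduced sets with error at most $2k$. The total error is at most $4k$, and $O(L)$ restricted comparisons are made. ∎

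Put $h=4k$ for the rest of this section. The control flow of the procedure depends only on comparator answers, so the regular agents remain synchronised.

**Lemma 3.** *The size $\gamma_a$ of the group of agent $a$ satisfies $1\le\gamma_a\le\lceil N/B\rceil+h$. With $z_a(x)=\max\{\gamma_a,y(x)\}$, every stored value satisfies*

$$u_{a,r}\big(z_a(x)+h+k\big)\ \le\ w_{a,r}(x)\ \le\ u_{a,r}\big(z_a(x)-h\big). \tag{5}$$

*Proof.* When a non-empty $G$ is halved, the two assumed answers satisfy (2). The answers at $\tau$ and $\tau+1$ show that the two parts differ in size by at most $h+1$. So each part has size at most $(|G|+h+1)/2$. After $\log_2B$ halvings, every size is at most $(N-1)/B+h+1$. Since sizes are integers, the first claim follows.

By Lemma 1, the number of regular agents on $r$ during the probe of $a$ is within $h$ of $z_a(x)$. Irrational agents add at most $k$. The observed payoff therefore satisfies (5).

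Both bounds in (5) are non-increasing in $x$. If clipping lowers the payoff to $w_{a,r}(x^-)$, the upper bound is preserved, and the lower bound follows by induction from (5) at $x^-$. The case in which clipping raises the payoff is symmetric. ∎

**Lemma 4.** *Apart from its probes, Settle makes $O(m^7L)$ comparisons. When it stops:*

*(i) every $a\in X_r$ ranks $(r,\alpha_r)$ above $(s,\beta_s)$ for all $s\ne r$;*

*(ii) $c(\alpha_r+1)-5h\le|X_r|\le c(\beta_r)+h$ for every $r$.*

*Proof.* An agent moves only to its favourite at $\beta$. Favourites change only when a cell advances, and then all lists are restored. Hence $E_{rs}$ is empty whenever $s$ is crossed off the list of $r$.

*Property (i).* It holds initially and for every agent that has just moved, because values are non-increasing in the cutoff. Suppose that $r$ advances. Its list is empty, so all its agents have favourite $r$. The new $\alpha_r$ is the old $\beta_r$, and so (i) holds for these agents. For all other agents, the offer $(r,\beta_r)$ does not improve.

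*The lower bound in (ii).* It holds initially because $c(1)=0$. It can be affected only in steps 2, 3 and 5.

In step 2, the answer $X_r\succ C(\beta_r)$ gives

$$|X_r|\ge c(\beta_r)+1-h\ge c(\beta_r+1)-h,$$

which implies the bound for the next cell.

After step 3, both outcomes give $|X_r|\ge c(\beta_r)-h\ge c(\alpha_r+1)-h$.

In step 5, every resource $r$ on the cycle was matched during this walk and has lost no agent since. So $|X_r|\ge c(\beta_r)-h$ before the move. Every set on an arc has size at least $|W|-2h$. By Lemma 1, every selected set therefore has size in $[\,|W|-3h,|W|+h\,]$. Each resource on the cycle sends one such set and receives one. Its net loss is at most $4h$, which proves the bound.

*The upper bound in (ii).* A quiet walk changes only the resources that it visits, and it visits each of them once. Each is left with at most $c(\beta_r)+h$ agents: it was matched, or it passed the comparison in step 1, or $c(\beta_r)=c(M)=n$. The last pass consists of quiet walks and visits every resource.

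*The number of comparisons.* Two consecutive cells together carry more than a fraction $1/(2Q)$ of the weight. So each resource has at most $4Q+1$ cells, and there are $O(m^3)$ advances. Fewer than $m^2$ destinations can be crossed off without an advance. Every pass except the last advances a cell or crosses off a destination, so there are $O(m^5)$ passes. Each pass makes $O(m^2)$ calls to Fit and at most one call to Min, and hence $O(m^2L)$ comparisons. ∎

The next lemma is the usual deferred-acceptance argument, together with the "rural hospitals" property. We state it in the generality needed below.

**Lemma 5.** *For each resource $r$, let a capacity $c_r$ increase from $0$ to $n$ on a finite range of integer cutoffs starting at $0$, and let the values $v_{a,r}$ be non-increasing. Suppose that each unit step either raises $c_r$ by one and changes no value, or leaves $c_r$ fixed and changes the value of at most one agent. Let each agent break ties by its own fixed order of the resources.*

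*Then there is a clearing vector $p^*$, at which exactly $c_r(p_r^*)$ agents have favourite $r$, for every $r$. All clearing vectors have the same capacities.*

*Proof.* Let $Z_r(p)$ be the number of agents with favourite $r$ at $p$, minus $c_r(p_r)$. Then $Z(0)\ge0$. Raising $p_r$ by one lowers $Z_r$ by at most one and lowers no other coordinate of $Z$.

Start at $0$, and repeatedly raise a coordinate with $Z_r(p)>0$. Such a coordinate is not at the top of its range, where the capacity is $n$. The process keeps $Z\ge0$, so it ends at a vector $p^*$ with $Z(p^*)=0$.

Let $q$ be any clearing vector. If $p\le q$ and $p_r=q_r$, then $Z_r(p)\le Z_r(q)=0$. The process therefore stays below $q$, and $c_r(p^*_r)\le c_r(q_r)$ for all $r$. Both sides sum to $n$, so they are equal. ∎

**Lemma 6.** *In at least one phase, every width is at most $h$.*

*Proof.* After the run, extend each $w_{a,r}$ to a non-increasing function on $\{0,\dots,\Lambda\}$. The system (3) then satisfies the hypotheses of Lemma 5. A step in $j$ affects at most one agent, and a step from $\Lambda x+\Lambda-1$ to $\Lambda(x+1)$ changes no value. Let $p^*$ be a clearing vector, and put $c^*_r=c(p^*_r)$.

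For each resource $r$, mark the following points of $\{1,\dots,M\}$, when they exist:

- the point $p^*_r$;
- for each integer $i$ with $|i|\le5m+1$, the first point at which $c$ equals $c^*_r+i(h+1)$.

There are at most $m(10m+4)\le Q$ marks. A phase *hits* a mark if it doubles the weight of that mark.

*Some phase hits no mark.* In each phase, the total weight of a resource grows by a factor of at most $1+1/(2Q)$. If every phase hit a mark, some mark would be hit at least $P/Q=8L$ times. This would give

$$2^{8L}\le M\Big(1+\frac1{2Q}\Big)^{P}\le2^{2L}e^{4L},$$

which is false because $2^6>e^4$.

*Such a phase ends near the clearing capacities.* Consider its final cells. A cell containing $p_r^*$ must be a single point. So every $r$ has $p^*_r\le\alpha_r$ or $p^*_r\ge\beta_r$. Let $S$ be the set of resources of the first kind.

Take $r\in S$, $a\in X_r$ and $s\notin S$. By Lemma 4(i), agent $a$ ranks $(r,\alpha_r)$ above $(s,\beta_s)$. By monotonicity, it also ranks $(r,p^*_r)$ above $(s,p^*_s)$. Its favourite at $p^*$ therefore lies in $S$. Consequently,

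$$\sum_{r\in S}|X_r|\le\sum_{r\in S}c^*_r,\qquad \sum_{r\notin S}|X_r|\ge\sum_{r\notin S}c^*_r .$$

Combining these with Lemma 4(ii), we obtain

$$\sum_{r\in S}\big(c(\alpha_r+1)-c^*_r\big)\le5mh,\qquad \sum_{r\notin S}\big(c^*_r-c(\beta_r)\big)\le mh.$$

Every summand is non-negative. Hence, for each $r$, one end of the interval $J_r=[c(\alpha_r+1),c(\beta_r)]$ is within $5mh$ of $c^*_r$.

*Its cells are narrow.* Suppose that $J_r$ has length at least $h+1$. At the end just identified, take $h+1$ consecutive integers of $J_r$, excluding its left endpoint. One of them has the form $t=c^*_r+i(h+1)$. It satisfies $|t-c^*_r|\le5mh+h+1$, so $|i|\le5m+1$.

Since $c(\alpha_r+1)<t\le c(\beta_r)$ and $c$ has steps of at most one, the first point at which $c=t$ lies in the final cell. This point is marked, and the cell has more than one point. So the phase hits a mark, a contradiction. The length of $J_r$ is the width of $r$, which proves the lemma. ∎

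*Proof of Theorem 1.* By Lemma 6, one of the sets passed to the final Min has size at most $h$. By Lemma 1, the selected set has size at most $3h$. It was returned by Max, so all widths in the selected phase are at most $5h$.

In that phase, let $a\in X_r$ and $s\ne r$. Define $x$ and $x'$ to be the levels used in (3) for $v_{a,r}(\alpha_r)$ and $v_{a,s}(\beta_s)$. Lemma 4(i) gives $w_{a,r}(x)\ge w_{a,s}(x')$.

Since $\xi_a\le\Lambda-1$, we have $x\ge\lfloor(\alpha_r+1)/\Lambda\rfloor$. Also $x'\le\lfloor\beta_s/\Lambda\rfloor+1$. Lemma 4(ii) and the bound on the widths now give

$$y(x)\ge c(\alpha_r+1)\ge n_r-6h,\qquad y(x')\le c(\beta_s)+1\le n_s+1+10h. \tag{6}$$

By Lemma 3,

$$u_{a,r}(n_r-7h)\ \ge\ w_{a,r}(x)\ \ge\ w_{a,s}(x')\ \ge\ u_{a,s}\big(\max\{n_s+1,\lceil N/B\rceil\}+11h+k\big).$$

Since $h=4k$, this is (4).

It remains to count rounds. There are $O(m^2L)$ phases. Each makes $O(m^3)$ probes, and a probe takes $O(BL)$ comparisons and $B$ further rounds. Each phase also makes $O(m^7L)$ comparisons in Settle. Forming the groups and selecting the phase take $O(BL+m^4L^2)$ comparisons. The total is $O((m^5B+m^9)L^2)$ comparisons, each lasting $O(L)$ rounds.

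The weights of a resource are constant on $O(P)$ intervals and have $O(P)$ bits each. All local computation is therefore polynomial in $m$, $B$ and $L$. ∎

**Theorem 2.** *Under the assumptions of Theorem 1, the following statements hold on $\mathcal E$.*

*(i) Suppose that $k=0$. If $B\ge N$, or if every pure Nash equilibrium has at least $N/B$ users on every resource, then the final profile is an exact pure Nash equilibrium.*

*(ii) Suppose that one additional user changes each payoff by at most $\lambda$. Then in every round after $T$, whatever the irrational agents do, no regular agent can gain more than $\lambda(74k+N/B)$ by switching resources.*

*Proof.* (i) The case $B\ge N$ follows directly from (4). In the other case, put $u'_{a,r}(j)=u_{a,r}(\max\{\gamma_a,j\})$. With $h=k=0$, relations (5) and (6) show that the final profile is a pure Nash equilibrium for $u'$.

We build a new cutoff system. For each $r$, order the agents so that those assigned to $r$ come last. For $0\le p\le N(N+1)$, write $p=(N+1)j+i$ with $0\le i\le N$. Give this cutoff capacity $j$. The first $i$ agents in the order evaluate $r$ at load $j+1$, and the others evaluate it at load $j$. Each agent uses a tie-breaking order that puts its final resource first. Lemma 5 applies to this system, both with payoffs $u$ and with payoffs $u'$.

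The vector with coordinates $(N+1)n_r+N-n_r$ clears for $u'$. Indeed, at this vector each agent evaluates its own resource $r$ at $n_r$ and each other resource $s$ at $n_s+1$.

Now take a vector that clears for $u$, with capacities $j_r$. All loads used to evaluate $r$ lie in $\{j_r,j_r+1\}$, so the favourites form a pure Nash equilibrium for $u$. By hypothesis, $j_r\ge\lceil N/B\rceil\ge\gamma_a$ for all $r$ and $a$. Thus $u$ and $u'$ agree at these loads, and the vector also clears for $u'$. Lemma 5 gives $n_r=j_r\ge\lceil N/B\rceil$ for all $r$. Inequality (4) is now the Nash condition.

(ii) An agent on $r$ receives at least $u_{a,r}(n_r+k)$, and would receive at most $u_{a,s}(n_s+1)$ on $s$. These two arguments differ from those in (4) by $29k$ and by at most $45k+N/B$, respectively. ∎

In case (i), the time-averaged regrets studied in [1–3] have non-positive limits, and the empirical distribution converges to a single equilibrium. In case (ii), their upper limits are at most $\lambda(74k+N/B)$.

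## 4 Evaluation

We evaluate the procedure against lower bounds in the Tragedy of the Commons. A *commons game* has two resources, with each $u_{a,1}$ strictly decreasing and $u_{a,2}\equiv0$. After subtracting a constant, the example of [1] is the commons game with $u_{a,1}(j)=100-j$.

The following bounds hold even for a randomised controller that knows $N$ and $k$, directs all regular agents and sees all their payoffs.

**Theorem 3.** *Suppose that such a controller outputs a $(d,\kappa)$-equilibrium within $T$ rounds, with probability at least $2/3$, in every commons game and for every behaviour of the irrational agents.*

*(i) If $1\le k<N/5$ and $\kappa\le N/2$, then $d\ge k/2$, whatever $T$ is.*

*(ii) If $k=d=0$ and $\kappa\le N/3$, then $T\ge N/(12\kappa)$ and $T\ge\log_2N-O(1)$. This remains true for the subclass of games in which every pure equilibrium has at least $\kappa$ users on each resource.*

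*Proof.* (i) Suppose that $d<k/2$, and let $\theta=\lfloor N/2\rfloor$. Consider two situations.

- In the first, $u_{a,1}(j)=\theta+\frac12-j$, and the irrational agents always use resource 2.
- In the second, $u_{a,1}(j)=\theta+k+\frac12-j$, and they always use resource 1.

All observations agree, so the output has the same distribution in both.

In the first situation, (1) requires $n_1\le\theta+d$. This is less than $n$, so some regular agent is on resource 2. In the second situation, (1) for that agent requires $\max\{n_1+1,\kappa\}+d\ge\theta+k+1$. Since $\kappa\le\theta$, this means $n_1\ge\theta+k-d>\theta+d$. No output is correct in both situations, which contradicts the success probability.

(ii) Define $f_\theta(j)=N+1-j$ for $j\le\theta$ and $f_\theta(j)=-j$ for $j>\theta$. This function is strictly decreasing, and it is positive exactly when $j\le\theta$.

For the first bound, take a base game in which $\kappa$ agents have $u_{a,1}=f_N$ and the others have $u_{a,1}=f_0$. For each of these other agents $a$, define a variant by changing $u_{a,1}$ to $f_{\kappa+1}$. Each game has a unique $(0,\kappa)$-equilibrium, with at least $\kappa$ users on each resource. Agent $a$ uses resource 2 in the base game and resource 1 in its variant.

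Couple the runs by using the same random draws. They agree unless, in the base run, $a$ uses resource 1 in a round with load at most $\kappa+1$. At most $T(\kappa+1)$ agents do so. Hence, for some $a$, the runs differ with probability at most $T(\kappa+1)/(N-\kappa)$. Correctness requires this probability to be at least $1/3$. Therefore

$$T\ge\frac{N-\kappa}{3(\kappa+1)}\ge\frac{N}{12\kappa}.$$

For the second bound, give all agents the payoff $f_\theta$, for an unknown integer $\theta\in[N/3,2N/3]$. Every $(0,\kappa)$-equilibrium has $n_1=\theta$. A round reveals only whether the chosen load is at most $\theta$. For fixed random draws, the controller therefore has at most $2^T$ possible outputs. Averaging over $\theta$ gives $2^T\ge\frac23\lfloor N/3\rfloor$. ∎

To compare the bounds, fix $m$, and let $\bar N$ and $1/\delta$ be polynomial in $N$. For $\kappa\le N/3$, let $B$ be the least power of two that is at least $N/\kappa$.

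| Quantity | Theorem 1 | Theorem 3 |
|---|---|---|
| Load error | at most $45k$ | at least $k/2$ |
| Rounds | $O\big((N/\kappa)\log^3N\big)$, for all $k<N/5$ | $\Omega(N/\kappa+\log N)$, for $k=d=0$ |

For example, replace the capacity $100$ in [1] by a fixed fraction of $N$ strictly between $0$ and $1$. A constant $B$ then suffices, and without irrational agents the procedure reaches an exact equilibrium in $O(\log^3N)$ rounds with high probability. These statements are asymptotic. We make no claim about performance at the population sizes simulated in [1].

## 5 Conclusion

Under assumptions (A1)–(A3), anonymous agents can learn an equilibrium of a player-specific singleton congestion game from their own payoffs, up to a load error proportional to the number of irrational agents. The time is polylogarithmic in the population when loads below a fixed fraction of it need not be resolved. Both the error and the cost of resolving smaller loads are unavoidable.

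The procedure is a coordinated protocol. We do not claim that following it is a best reply during the learning period, or that the rule of [1] achieves the same bounds. It remains open whether similar guarantees hold with noisy payoffs, without a common starting round, or without a strictly decreasing resource. The gap between $\log N$ and $\log^3N$, and the best dependence on $m$, are also open.

## References

1. Nguyen, D.D., White, L.B., Nguyen, H.X.: Adaptive multiagent reinforcement learning with non-positive regret. In: AI 2016, LNAI 9992, pp. 29–41. Springer (2016)
2. Hart, S., Mas-Colell, A.: A simple adaptive procedure leading to correlated equilibrium. Econometrica **68**(5), 1127–1150 (2000)
3. Hart, S., Mas-Colell, A.: A reinforcement procedure leading to correlated equilibrium. In: Economics Essays, pp. 181–200. Springer (2001)
4. Milchtaich, I.: Congestion games with player-specific payoff functions. Games Econ. Behav. **13**(1), 111–124 (1996)
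5. Ackermann, H., Röglin, H.: On the convergence time of the best response dynamics in player-specific congestion games. arXiv:0805.1130 (2008)
6. Marden, J.R., Young, H.P., Arslan, G., Shamma, J.S.: Payoff-based dynamics for multiplayer weakly acyclic games. SIAM J. Control Optim. **48**(1), 373–396 (2009)
7. Cui, Q., Xiong, Z., Fazel, M., Du, S.S.: Learning in congestion games with bandit feedback. arXiv:2206.01880 (2022)
8. Dadi, L., Panageas, I., Skoulakis, S., Viano, L., Cevher, V.: Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628 (2024)
9. Kash, I.A., Friedman, E.J., Halpern, J.Y.: Multiagent learning in large anonymous games. arXiv:0903.2282 (2009)
10. Berenbrink, P., Friedetzky, T., Goldberg, L.A., Goldberg, P.W., Hu, Z., Martin, R.: Distributed selfish load balancing. SIAM J. Comput. **37**(4), 1163–1181 (2007)
11. Fearnley, J., Gairing, M., Goldberg, P.W., Savani, R.: Learning equilibria of games via payoff queries. arXiv:1302.3116 (2013)
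12. Babaioff, M., Kleinberg, R., Papadimitriou, C.H.: Congestion games with malicious players. Games Econ. Behav. **67**(1), 22–35 (2009)
13. Boursier, E., Perchet, V.: SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. Adv. Neural Inf. Process. Syst. **32** (2019)
14. Azevedo, E.M., Leshno, J.D.: A supply and demand framework for two-sided matching markets. J. Polit. Econ. **124**(5), 1235–1268 (2016)
15. Dean, B.C., Munshi, S.: Faster algorithms for stable allocation problems. Algorithmica **58**(1), 59–81 (2010)
16. Ajtai, M., Feldman, V., Hassidim, A., Nelson, J.: Sorting and selection with imprecise comparisons. ACM Trans. Algorithms **12**(2) (2016)
17. Haslebacher, S., Lill, J., Schnider, P., Weber, S.: Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089 (2025)
18. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939 (2026)
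19. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066 (2026)
20. Fan, C., Kim, J.: A polynomial-time algorithm for ARRIVAL. arXiv:2611.33785 (2026)
21. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**(2), 488–499 (1995)
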